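# Distance to independence of the output of Sequential Monte Carlo samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chopin, Rousseau and Liseo observed, for the FEXP spectral model, that a few MCMC steps per iteration make the particles of a Sequential Monte Carlo sampler behave like independent draws. We study how far this observation can be pushed, by bounding the total variation distance between the joint law of all $N$ particles and that of an IID sample. We consider non-adaptive samplers with multinomial resampling, bounded weights and a fixed number of iterations. For any reversible kernel, if the last weights are also bounded below, a truncated $\chi^2$ mixing time gives the required number of steps within a factor $2+\epsilon$. Examples show that neither end of this range can be improved. For a fixed target and regular Metropolis kernels with a spectral gap, run for at least a multiple of $\log N$ steps, the distance is asymptotically the probability that two particles are tied. For such random walk Metropolis kernels it falls from one to zero at about $\log N/\{2\log(1/\bar r)\}$ steps, where $\bar r$ is the largest rejection probability, whatever the size of the gap. Order $\log N$ steps are necessary and sufficient for the trans-dimensional FEXP sampler with a prior truncated to a compact set.

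## 1. Introduction

A Sequential Monte Carlo (SMC) sampler (Del Moral et al., 2006) approximates a distribution $\pi$ on a standard Borel space $\Theta$ by moving $N$ particles along a sequence $\eta_0,\ldots,\eta_T=\pi$, $T\geq1$. It starts from IID draws $\theta_0^1,\ldots,\theta_0^N$ from $\eta_0$. At iteration $t$, it resamples $N$ points independently from
$$
\mu_t=\frac{\sum_j w_t(\theta_{t-1}^j)\,\delta_{\theta_{t-1}^j}}{\sum_j w_t(\theta_{t-1}^j)},\qquad w_t=\frac{d\eta_t}{d\eta_{t-1}},
$$
and moves each of them with a Markov kernel $K_t$ that leaves $\eta_t$ invariant. Usually $K_t=P_t^M$ consists of $M$ steps of an MCMC algorithm. Our subject is the distance
$$
\Delta=\left\|\mathcal L(\theta_T^1,\ldots,\theta_T^N)-\pi^{\otimes N}\right\|_{TV}\in[0,1].
$$

The question comes from Chopin et al. (2012). They sample an approximate posterior for the spectral density of a long-memory series, and then reweight each particle with the exact likelihood, at a cost cubic in the length of the series. Moves are thus cheap and particles expensive, and it pays to raise $M$ until the particles are as good as independent. They report that $M$ between 5 and 20 can bring variances close to their IID values, relate this to the choice $M=\log N$, and call for further study. We examine this finding, rather than their theorem on the correction weights. When $\Delta$ is small, anything computed from the output, including reweighted estimates and their confidence intervals, behaves as it would under IID sampling.

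Several sufficient conditions are known.

- Dubarry and Douc (2011) obtain a central limit theorem with the IID variance when $M-\log N/\{2\log(1/\beta)\}\to\infty$, where $\beta$ is the rate of geometric ergodicity.
- Marion et al. (2023, Section 4.2) bound $\Delta$ by running every chain to accuracy of order $1/N$ and coupling it with an exact draw; see also Le Fay et al. (2026), and Section 4.3 below. This too multiplies $\log N$ by the relaxation time.
- Propagation of chaos (Del Moral, 2004; Del Moral et al., 2007) gives near independence of blocks that are small relative to $N$.
- Outside SMC, Han and Niles-Weed (2024) bound the distance between a shuffled independent sample and an IID one, uniformly in $N$. They require a finite $\chi^2$ capacity, which excludes Metropolis kernels on continuous spaces.

We know of no earlier general lower bound on $M$, and of no result that identifies the limit of $\Delta$ for Metropolis moves.

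Section 2 gives lower and upper bounds for arbitrary kernels. Section 3 finds the limit of $\Delta$ for a class of Metropolis kernels, where the rejection probability takes the place of $\beta$. Section 4 treats four examples, among them the FEXP sampler. Proofs of the main results are in the Appendix.

Throughout, $N\geq4$, the $\eta_t$ and $K_t$ are non-random, and $0<w_t\leq B$. The letter $C$ denotes constants that depend only on $B$ and $T$. We write $\pi^2=\pi\otimes\pi$, $|\nu|$ for the total absolute mass of a signed measure, and $\Pi$ for the kernel that draws from the invariant law under consideration. Two particles are *siblings* if they were resampled from the same particle.

## 2. General kernels

### 2.1 Principle

Let $K=K_T$, and let $K^*$ be its time reversal. Two siblings whose parent has law $\pi$ have the law
$$
Q(dx,dy)=\int\pi(dz)K(z,dx)K(z,dy)=\pi(dx)\,K^*K(x,dy).
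$$
The output does not say which particles are siblings, and only about one pair in $N$ is of this kind. A likelihood ratio for a pair is therefore informative up to the level $N$, where it saturates. This suggests a truncated $\chi^2$ divergence, as in the detection of sparse mixtures (Ingster, 1997).

For a signed measure on $\Theta^2$ with Lebesgue decomposition $\nu=g\,\pi^2+\nu^\perp$, and for a $\pi$-invariant kernel $K$, set
$$
\Psi(\nu)=\int\min(g^2,N|g|)\,d\pi^2+N|\nu^\perp|,\qquad D_N(K)=\Psi(\pi\otimes K-\pi^2).
$$
The quantity $D_N(K)$ is small if $K(z,\cdot)$ is close to $\pi$, on average over $z$, either in $\chi^2$ divergence at a fixed accuracy or in total variation at accuracy $o(1/N)$.

### 2.2 Lower and upper bounds

**Theorem 1.** *Whatever the invariant kernels $K_1,\ldots,K_{T-1}$,*
$$
\Delta\leq C\,D_N(K)^{1/2}+C/N .
$$
*If moreover $w_T\geq1/B$, then*
$$
\Delta\geq1-\frac{C}{D_N(K^*K)} .
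$$

If $K=P^M$ and $P$ is reversible, then $K^*K=P^{2M}$. The two bounds involve the same quantity, at times $M$ and $2M$.

**Theorem 2.** *Let $N\to\infty$ with $B$ and $T$ fixed; everything else may depend on $N$. Assume that $w_T\geq1/B$ and $K_T=P^M$, where $P$ is $\pi$-reversible and $M\geq1$. Then, for every $\epsilon\in(0,1)$,*
$$
D_N(P^M)\to0\quad\Longrightarrow\quad\Delta\to0\quad\Longrightarrow\quad D_N\big(P^{\lceil(2+\epsilon)M\rceil}\big)\to0 .
$$

Sections 4.3 and 4.4 show that the first exponent cannot be raised to $(1+\epsilon)M$, and that the last cannot be lowered to $(2-\epsilon)M$.

One consequence is that smooth kernels need no factor $\log N$. If $P^j$ has a density in $L^2(\pi^2)$ for some $j$, and $\beta=\|P-\Pi\|_{L^2(\pi)}<1$, then
$$
D_N(P^M)\leq\beta^{2(M-j)}\|P^j-\Pi\|_{HS}^2\qquad(M\geq j),
$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. For a fixed such $P$, we get $\Delta\to0$ however slowly $M$ grows with $N$. Metropolis kernels behave differently.

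## 3. Metropolis kernels

### 3.1 Background

Let $P$ leave $\eta$ invariant, and write $P=A+R$ for non-negative kernels $A$ (acceptance) and $R$ (rejection). We use the following conditions, in which $\kappa\in(0,1)$.

- **(A1)** $R1\leq\kappa$ and $\eta R\leq\kappa\eta$. There is a measurable $\ell:\Theta\to\mathbb R$, whose law under $\eta$ has no atom, such that $R(z,\cdot)$ is carried by $\{\ell=\ell(z)\}$ for all $z$.
- **(A2)** $\|P^j-\Pi\|_{L^2(\eta)}=O(\kappa^j)$.
- **(A3)** $A(z,dx)=a(z,x)\eta(dx)$, and there are sets $E_N$ such that $N\eta(E_N^c)\to0$ and $\int_{E_N}\eta(dz)\int a(z,x)^2\eta(dx)\leq N^{o(1)}$.

The function $\ell$ allows for compound moves, in which a rejection freezes only part of the state. For the last kernel, define
$$
s_M=R^M1,\qquad\Lambda=\Lambda(N,M)=\frac N2\,\pi\big(w_T\,s_M^2\big).
$$
Thus $s_M$ is the probability of $M$ successive rejections. The output has a *tie* if $\ell(\theta_T^i)=\ell(\theta_T^j)$ for some $i\neq j$. An IID sample almost surely has none.

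### 3.2 Limit of the distance

**Theorem 3.** *(i) If $K_T=P_T^M$ and $P_T$ satisfies (A1), then $\Delta\geq1-C/\Lambda$ for all $N$ and $M$.*

*(ii) Let the $\eta_t$ be fixed. For $t=T$, and for $t=T-1$ if $T>1$, let $K_t=P_t^M$, where $P_t$ is a fixed kernel satisfying (A1)–(A3). If $N\to\infty$ and $\liminf M/\log N>0$, then*
$$
\Delta=\mathbb P(\text{tie})+o(1)=1-e^{-\Lambda}+o(1).
$$
*If $\Lambda$ stays bounded, the law of the output given that there is no tie is within $o(1)$ of $\pi^{\otimes N}$ in total variation.*

In this regime, no test of the IID hypothesis does asymptotically better than a search for ties. The spectral gap affects only the remainder.

**Corollary.** *Take the kernels of Theorem 3(ii), and assume that $\pi(w_Ts_M^2)\geq c^M$ for some $c>0$ and all $M\geq1$. Let $M_N$ be the least $M$ such that $\Lambda(N,M)\leq1$. Then $M_N\asymp\log N$, and*
$$
\Delta\to1\ \text{ if }M-M_N\to-\infty,\qquad\Delta\to0\ \text{ if }M-M_N\to+\infty .
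$$

Indeed $s_{M+1}\leq\kappa s_M$, so each step multiplies $\Lambda$ by at most $\kappa^2$. The two limits then follow from (i) and (ii) respectively.

## 4. Examples

### 4.1 Random walk Metropolis

Let $\eta$ have a positive density on $\mathbb R^n$ and an exponential moment. Let $P$ be a random walk Metropolis kernel with a bounded symmetric proposal density $\varphi$ and rejection probability $r$. Assume (A2) and $\sup r<1$.

Then (A1) holds with $R(z,\cdot)=r(z)\delta_z$ and $\ell$ the first coordinate. Since $a(z,x)\leq\|\varphi\|_\infty/\eta(z)$, the integral in (A3) is at most $\|\varphi\|_\infty\mathrm{Leb}(E_N)$. Hence (A3) holds for balls of radius $O(\log N)$.

Suppose that the last two kernels are of this kind, and let $\bar r$ be the essential supremum of $r$ for the last one. It is positive, because a random walk has no invariant probability. We have $s_M=r^M$ and $\pi(w_Tr^{2M})^{1/(2M)}\to\bar r$. The Corollary applies, with
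$$
M_N\sim\frac{\log N}{2\log(1/\bar r)} .
$$

### 4.2 The FEXP sampler

In Chopin et al. (2012), the parameter is $(k,\mathrm{logit}(2d),\xi_1,\ldots,\xi_k)$, where $d$ is the long-memory parameter. The $\eta_t$ are tempered posteriors. Each $P_t$ is a Gaussian random walk Metropolis step at fixed $k$, followed by a birth-and-death step $P_{BD}$ that proposes to add or delete the last coefficient.

Fix the data, the temperatures and non-singular proposal covariances. Truncate the prior of their experiments to $k\leq\bar k$, with each coordinate in a compact interval. For any positive continuous likelihood, exact or approximate, each $\eta_t$ then has a density bounded above and below on finitely many boxes $\Theta_0,\ldots,\Theta_{\bar k}$. In particular the weights are bounded.

Write the random walk kernel as $A_0(z,\cdot)+r(z)\delta_z$. For $z\in\Theta_k$, the density of $A_0(z,\cdot)$ on $\Theta_k$ is bounded above and below, so $\sup r<1$. Also $\inf r>0$, since the proposal may leave the box. Put $A=A_0P_{BD}$ and $R=rP_{BD}$. As $P_{BD}$ preserves both $\eta_t$ and $d$, condition (A1) holds with $\ell=d$, and (A3) holds with $a$ bounded.

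For $z\in\Theta_k$, the measure $P_t(z,\cdot)$ dominates a fixed multiple of Lebesgue measure on each neighbouring box. When $k=\bar k$ it does so on $\Theta_{\bar k}$ too, because births are rejected there. Hence $P_t^{2\bar k+1}(z,\cdot)\geq c\,\eta_t$ for some $c>0$ and all $z$, which gives (A2).

Finally $s_M\geq(\inf r)^M$, so the Corollary applies. Order $\log N$ steps are necessary and sufficient. At that scale, repeated values of $d$ are asymptotically the only departure from independence.

As a rough illustration, take $N=1000$, $r\equiv3/4$ and $\pi(w_T)=2$, which corresponds to an effective sample size of $N/2$. Then $\Lambda$ is about $56$, $1$ and $0.01$ for $M=5$, $12$ and $20$. This agrees with the range reported by Chopin et al., although our theorem makes no claim at a fixed $N$.

### 4.3 Gaussian autoregression in high dimension

Let $T=1$ and $\eta_0=\pi=\mathcal N(0,I_n)$, and let $K=P^M$ with $P(z,\cdot)=\mathcal N(\rho z,(1-\rho^2)I_n)$, $0<\rho<1$.

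**Proposition.** *Let $n,N\to\infty$ at arbitrary rates. Then $\Delta\to0$ if $n\rho^{4M}\to0$, and $\Delta\to1$ if $n\rho^{4M}\to\infty$. Moreover $D_N(P^j)\to\infty$ if $n\rho^{2j}\to\infty$.*

The sample thus becomes IID after half the number of steps that one chain needs to forget its starting point. Taking $\rho$ fixed and $M$ just above $\log n/\{4\log(1/\rho)\}$ shows that the constant 2 in Theorem 2 cannot be lowered. The threshold agrees with the one known for detecting a hidden matching between two Gaussian samples (Elimelech and Huleihel, 2023).

The example also shows that mixing from a warm start does not control $\Delta$. If $\nu\leq2\pi$, then $\|\nu P^M-\pi\|_{TV}\leq\rho^M$ in every dimension. Accuracy $N^{-2}$ is reached in $O(\log N)$ steps, yet $\Delta\to1$ at that time if $n$ is a large power of $N$. Lemma 6 in the arXiv version of Marion et al. (2023) is stated for warm starts. It therefore needs a stronger hypothesis, such as the pointwise mixing used by Le Fay et al. (2026).

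### 4.4 A kernel for which pairs do not suffice

We use a sum graph, in the manner of Chung (1989). Fix $n\geq2$ and take a prime $p\geq N^{n+2}$. Let $T=1$, and let $\eta_0=\pi$ be uniform on $\mathbb F_p^n$. The symmetric kernel $P$ sends $z$ to $-z+(u,u^2,\ldots,u^n)$, with $u$ uniform on $\mathbb F_p$.

By Weil (1948), $|\sum_ue^{2\pi if(u)/p}|\leq(n-1)\sqrt p$ for every non-constant polynomial $f$ of degree at most $n<p$. So $P$ maps each non-trivial character to its conjugate, times a factor of modulus at most $n/\sqrt p$. For every fixed $j\geq n+1$,
$$
D_N(P^j)\leq\|P^j-\Pi\|_{HS}^2\leq n^{2j}p^{n-j}\to0 .
$$

Now take $M=n-1$. The values of $n+1$ siblings lie in a set of at most $p^np^{(n-1)(n+1)}$ tuples, a fraction at most $1/p$ of all tuples. An IID sample contains such a tuple with probability at most $N^{n+1}/p\to0$. Under multinomial resampling, some particle has $n+1$ offspring with probability tending to one. Hence $\Delta\to1$, although $D_N(P^j)\to0$ for every fixed $j\geq M+2$. As $n$ is arbitrary, the first exponent in Theorem 2 cannot be raised to $(1+\epsilon)M$.

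## 5. Conclusion

Under our assumptions, the near independence noticed by Chopin et al. (2012) holds for the whole sample in total variation. For the Metropolis kernels above, the order $\log N$ cannot be improved, and the constant depends on rejections rather than on the relaxation time. For kernels with a spectral gap and a square-integrable density, the logarithm disappears.

Three limitations should be kept in mind. Our constants grow exponentially with $T$. The remainder in Theorem 3 may vanish slowly for a multimodal target, so an absence of ties does not certify a given run. Finally, Chopin et al. tune temperatures and proposals from the particles, and we have not analysed that adaptation.

## Appendix: Proofs

### A.1 Preliminaries

The function $\min(x^2,N|x|)$ increases with $|x|$ and is at most multiplied by 4 when $x$ is doubled. This and the Cauchy–Schwarz inequality give
$$
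\Psi(\nu+\nu')\leq4\Psi(\nu)+4\Psi(\nu'),\qquad\Psi(\nu)\leq N|\nu|,\qquad\Psi(g\pi^2)\leq\|g\|_2^2,\tag{1}
$$
$$
|1_S\,\nu|\leq\{\pi^2(S)\Psi(\nu)\}^{1/2}+\Psi(\nu)/N\qquad(S\subset\Theta^2).\tag{2}
$$

Let $\mathcal F_t$ be the history up to generation $t$, with $\mathcal F_{-1}$ trivial, and let $e_t$ be the empirical measure of that generation. Given $\mathcal F_{t-1}$, the $\theta_t^j$ are IID from $\zeta_t=\mu_tK_t$, with $\zeta_0=\eta_0$. Put $G_tf=w_tK_tf$, so that $\eta_{t-1}G_t=\eta_t$. Put $Z_t=\prod_{u=1}^te_{u-1}(w_u)\leq B^t$, which is $\mathcal F_{t-1}$-measurable. Then
$$
Z_t\mu_t(f)=Z_{t-1}e_{t-1}(w_tf),\qquad Z_t\zeta_t=Z_{t-1}e_{t-1}G_t.\tag{3}
$$
The next lemma is standard (Del Moral, 2004).

**Lemma 1.** *Let $\nu$ be $\mu_t$, $\zeta_t$ or $e_t$. Then $Z_t\nu(f)$ has mean $\eta_t(f)$ and variance at most $C\eta_t(f^2)/N$. The event $\Omega=\{\min_tZ_t\geq1/2\}$ has probability at least $1-C/N$, and*
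$$
\mathbb E[\nu(|f|)1_\Omega]\leq2\eta_t(|f|),\qquad\mathbb E[\{\nu(f)-\eta_t(f)\}^21_\Omega]\leq C\eta_t(f^2)/N .
$$

*Proof.* Given $\mathcal F_{t-1}$, the variable $Z_te_t(f)$ has mean $Z_t\zeta_t(f)$ and variance at most $B^tZ_t\zeta_t(f^2)/N$. The first claim follows by induction from (3), because $\eta_{t-1}\{(w_tf)^2\}\leq B\eta_t(f^2)$ and $K_t$ contracts $L^2(\eta_t)$. For the others, apply it to $1$, $|f|$ and $f-\eta_t(f)$. ∎

### A.2 The lower bounds

Define
$$
\Gamma_t(dx,dy)=\int\eta_t(dz)\,(G_{t+1}\cdots G_T)(z,dx)\,(G_{t+1}\cdots G_T)(z,dy),\qquad\Gamma=\sum_{t=0}^{T-1}\Gamma_t .
$$
Both marginals of $\Gamma$ have a density $\gamma\leq TB^T$ with respect to $\pi$. Put $b(x,y)=\gamma(x)+\gamma(y)-\pi(\gamma)$, so that $|b|\leq b_0=2TB^T$. Let $\bar\Gamma=\Gamma-b\,\pi^2$ and $\psi=\Psi(\bar\Gamma)$. By (1), $\psi\leq CN$.

**Lemma 2.** *We have $\Delta\geq1-C/\psi$ and $\psi^{1/2}\leq CN^{-1/2}+C\Delta^{1/2}(1+\psi^{1/2})$.*

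*Proof.* We may assume $\psi>0$.

*Step 1: the statistic.* Let $g$ be the density of $\bar\Gamma$; its singular part is non-negative. Set $h=N$ on a $\pi^2$-null set carrying that singular part, and $h=\mathrm{sign}(g)\min(|g|,N)$ elsewhere. Then
$$
\bar\Gamma(h)=\psi,\qquad\pi^2(h^2)\leq\psi,\qquad\Gamma(h^2)\leq(N+b_0)\psi .
$$
Let $\bar h=(I-\Pi)^{\otimes2}h$. It integrates to zero under $\pi$ in either variable, for every value of the other. It differs from $h$ by three functions of at most one variable, each with $L^2(\pi)$ norm at most $\psi^{1/2}$. Therefore
$$
\Gamma(\bar h)=\bar\Gamma(h)=\psi,\qquad\pi^2(\bar h^2)\leq\psi,\qquad\Gamma(\bar h^2)+\Gamma(|\bar h|)^2\leq CN\psi.\tag{4}
$$
Put
$$
U=\frac1N\sum_{i\neq j}\bar h(\theta_T^i,\theta_T^j),\qquad V=Z_T^2U .
$$
The same statistic $U_0$, computed from an IID sample, satisfies $\mathbb EU_0=0$ and $\mathbb EU_0^2\leq2\psi$.

*Step 2: an expansion.* We use the coalescence expansion of Del Moral et al. (2009); see also Cérou et al. (2011). For a partition $\sigma$ of $\{1,\ldots,m\}$ into $|\sigma|$ blocks, let $\sigma(i)$ be the least element of the block of $i$, and set
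$$
S_\sigma F(x_1,\ldots,x_m)=F(x_{\sigma(1)},\ldots,x_{\sigma(m)}),\qquad p_\sigma=\frac{N(N-1)\cdots(N-|\sigma|+1)}{N^m}.
$$
Sorting $m$-tuples of particle indices by their pattern of equalities, and using (3), gives
$$
\mathbb E[(Z_te_t)^{\otimes m}(F)\mid\mathcal F_{t-1}]=\sum_\sigma p_\sigma\,(Z_{t-1}e_{t-1})^{\otimes m}(G_t^{\otimes m}S_\sigma F).
$$
By iteration, with $\boldsymbol\sigma=(\sigma_0,\ldots,\sigma_T)$ and $p_{\boldsymbol\sigma}=\prod_tp_{\sigma_t}$,
$$
\mathbb E[(Z_Te_T)^{\otimes m}(F)]=\sum_{\boldsymbol\sigma}p_{\boldsymbol\sigma}L_{\boldsymbol\sigma}(F),\qquad L_{\boldsymbol\sigma}=\eta_0^{\otimes m}S_{\sigma_0}G_1^{\otimes m}S_{\sigma_1}\cdots G_T^{\otimes m}S_{\sigma_T}.
$$
We need $m=2$ and $m=4$. Omitting the terms $i=j$ in $U$ amounts to keeping only those $\sigma_T$ that separate 1 from 2, and 3 from 4. If $\delta=\sum_t(m-|\sigma_t|)$, then $p_{\boldsymbol\sigma}=N^{-\delta}\{1+O(1/N)\}$.

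Call $i,\sigma_T(i),\sigma_{T-1}(\sigma_T(i)),\ldots$ the line of $i$. The positive measures $L_{\boldsymbol\sigma}$ have two properties.

(a) If $i$ is a singleton of every $\sigma_t$, then $L_{\boldsymbol\sigma}$ is a product measure with factor $\pi$ in coordinate $i$.

(b) The marginal of $L_{\boldsymbol\sigma}$ on coordinates $(1,2)$ is at most $B^{mT}\pi^2$ if their lines never meet. It is at most $B^{mT}\Gamma_t$ if their lines are merged by $\sigma_t$. The same holds for $(3,4)$.

Property (a) follows from $\eta_{t-1}G_t=\eta_t$. For (b), integrate backwards from time $T$, and bound by $B$ the mass $G_t1$ of each move that lies on neither line.

*Step 3: two moments.* We have $\mathbb EV=N\sum p_{\boldsymbol\sigma}L_{\boldsymbol\sigma}(\bar h)$. The term with $\delta=0$ vanishes. Those with $\delta=1$ sum to $(1-1/N)^T\psi$. By (b), the others contribute at most $C\Gamma(|\bar h|)/N$. By (4) and $\psi\leq CN$,
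$$
|\mathbb EV-\psi|\leq C(\psi/N)^{1/2}.\tag{5}
$$

Next, $\mathbb EV^2=N^2\sum p_{\boldsymbol\sigma}L_{\boldsymbol\sigma}(F)$ with $F=\bar h(x_1,x_2)\bar h(x_3,x_4)$. By (a), a term vanishes unless every index belongs to a non-singleton block at some time. If $\delta\leq2$, this forces exactly two such blocks, which are disjoint pairs. Three cases remain.

- The pairs are $\{1,2\}$ and $\{3,4\}$, at times $t,t'<T$. Then $L_{\boldsymbol\sigma}=\Gamma_t\otimes\Gamma_{t'}$. These terms sum to $\psi^2+O(\Gamma(|\bar h|)^2/N)=\psi^2+O(\psi)$.
- They are two other disjoint pairs. Then lines 1 and 2 never meet, nor do lines 3 and 4. By Cauchy–Schwarz and (b), these terms contribute at most $C\pi^2(\bar h^2)\leq C\psi$.
- $\delta\geq3$. In the same way, these terms contribute at most $C(\pi^2+\Gamma)(\bar h^2)/N\leq C\psi$.

Thus $\mathbb EV^2\leq\psi^2+C\psi$. With (5) and $\psi\leq CN$, this gives $\mathbb E(V-\psi)^2\leq C\psi$.

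*Step 4: the test.* The event $\{U\geq\psi/(2B^{2T})\}$ contains $\{V\geq\psi/2\}$. By Chebyshev's inequality, it has probability at least $1-C/\psi$ for the sampler, and at most $C/\psi$ for an IID sample. This proves the first claim.

For the second, couple the output with an IID sample so that they differ with probability $\Delta$. Where they agree, $V-U_0=(Z_T^2-1)U_0$. Hence, by Lemma 1,
$$
\mathbb EV\leq\|Z_T^2-1\|_2\|U_0\|_2+\Delta^{1/2}\|V-U_0\|_2\leq C(\psi/N)^{1/2}+C\Delta^{1/2}(\psi+\psi^{1/2}).
$$
Combine this with (5) and divide by $\psi^{1/2}$. ∎

**Proof of Theorem 3(i).** We have
$$
\Gamma\geq\Gamma_{T-1}=\int\pi(dz)\,w_T(z)\,K(z,\cdot)\otimes K(z,\cdot).\tag{6}
$$
Since $K\geq R^M$, this measure gives mass at least $\pi(w_Ts_M^2)$ to the $\pi^2$-null set $\{\ell(x)=\ell(y)\}$. So $\psi\geq2\Lambda$, and Lemma 2 applies. ∎

**Proof of the lower bound in Theorem 1.** By (6), $\Gamma\geq Q/B$. Let $q$ be the density of $Q$, let $c_1=2Bb_0$, and write
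$$
Q=q_0\,\pi^2+Q',\qquad q_0=q\,1_{\{q\leq c_1\}}.
$$
Where $q>c_1$, we have $g\geq q/B-b_0\geq q/(2B)$. Also $\bar\Gamma^\perp\geq Q^\perp/B$. Therefore
$$
\Psi(Q')\leq4B^2\psi.\tag{7}
$$
By (1), $D_N(K^*K)\leq4c_1^2+16B^2\psi$. If $D_N(K^*K)\geq8c_1^2$, the bound follows from Lemma 2. Otherwise it is trivial for $C\geq8c_1^2$. ∎

### A.3 The upper bound

Let $K=A+R$, where $R\geq0$ and $A(z,dx)=a(z,x)\pi(dx)$ with $a\geq0$. Put $s=R1$ and $\bar a(x)=\int a(z,x)\pi(dz)$. Invariance gives $\bar a\leq1$ almost everywhere, and $\pi(\bar a)=1-\pi(s)$. Assuming $\pi(s)<1$, define
$$
\pi'=\frac{\bar a\,\pi}{\pi(\bar a)},\qquad K'(z,\cdot)=\{1-s(z)\}\pi'+R(z,\cdot).
$$
This kernel leaves $\pi$ invariant. It forgets the parent whenever the part $A$ would have been used.

**Lemma 3.** *Replacing $K$ by $K'$ changes the law of the output, in total variation, by at most*
$$
C\big\{\Psi((a-1)\pi^2)+N\pi(\bar a<1/2)\big\}^{1/2}+C/N .
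$$

*Proof.* For finite measures, let $H^2(\alpha,\alpha')=\int(\sqrt{d\alpha}-\sqrt{d\alpha'})^2$. Given $\mu=\mu_T$, the two outputs are at distance at most $N^{1/2}H(\mu K,\mu K')$.

Removing the common part $\mu R$ can only increase $H$. What remains is $u\pi$, where $u(x)=\mu\{a(\cdot,x)\}$, and a multiple $c\bar a\pi$ with the same mass. In $L^2(\pi)$,
$$
\|\sqrt{c\bar a}-\sqrt{\bar a}\|=\big|\|\sqrt u\|-\|\sqrt{\bar a}\|\big|\leq\|\sqrt u-\sqrt{\bar a}\|.
$$
So $H(\mu K,\mu K')\leq2\|\sqrt u-\sqrt{\bar a}\|$.

Where $\bar a(x)<1/2$, Lemma 1 gives $\mathbb E[(\sqrt u-\sqrt{\bar a})^21_\Omega]\leq3\bar a\leq3/2$. Elsewhere, write $a-1=g_1+g_2$ with $g_1=(a-1)1_{\{|a-1|\leq N\}}$. Then
$$
(\sqrt u-\sqrt{\bar a})^2\leq2\min\{(u-\bar a)^2,|u-\bar a|\}\leq8\{(\mu-\pi)g_1(\cdot,x)\}^2+8|(\mu-\pi)g_2(\cdot,x)|.
$$
By Lemma 1, the expectation of the right side on $\Omega$, integrated over $x$, is at most
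$$
C\|g_1\|_2^2/N+C\|g_2\|_1=C\,\Psi((a-1)\pi^2)/N .
$$
Jensen's inequality and $\mathbb P(\Omega^c)\leq C/N$ complete the proof. ∎

**Proof of the upper bound in Theorem 1.** We may assume $D_N(K)\leq1$. Take for $R(z,\cdot)$ the singular part of $K(z,\cdot)$, so that $D_N(K)=\Psi((a-1)\pi^2)+N\pi(s)$. Markov's inequality gives $\pi(\bar a<1/2)\leq2\pi(s)$. By Lemma 3, passing to $K'$ costs at most $CD_N(K)^{1/2}+C/N$.

Comparing both measures with $\pi'$ shows that $\|\mu_TK'-\pi\|_{TV}\leq\mu_T(s)+\pi(s)$. By Lemma 1, the new output is within $3N\pi(s)+C/N$ of $\pi^{\otimes N}$, and $N\pi(s)\leq D_N(K)^{1/2}$. ∎

### A.4 Proof of Theorem 2

The first implication follows from Theorem 1. Suppose that $\Delta\to0$. Then $\psi\to0$ by Lemma 2. By (2) and (7), $|\bar\Gamma|$, $\Psi(Q')$ and $|Q'|$ all tend to zero.

Put $\bar q(x)=\int q_0(x,y)\pi(dy)\leq1$ and $f_x(y)=q_0(x,y)-\bar q(x)$. Then
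$$
Q-\pi^2=Q'+\{\bar q(x)-1\}\pi^2+f_x(y)\,\pi^2 .
$$
Let $j=\lceil\epsilon M\rceil$, and move the second coordinate by $P^j$. The left side becomes $\pi\otimes P^{2M+j}-\pi^2$. By (1), it suffices to show that $\Psi$ tends to zero for the image of each term on the right.

For the first term, split $Q'$ into the part with density at most $N$ and the rest. The kernel $P^j$ contracts the $L^2$ norm of the former and preserves the mass of the latter. By (1), the image has $\Psi$ at most $4\Psi(Q')$.

The second term is unchanged, and $\|1-\bar q\|_2^2\leq\pi(1-\bar q)=|Q'|$.

The third term becomes $P^jf_x(y)\,\pi^2$. Each $f_x$ is centred and bounded by $c_1$, and $\Gamma_t(f_x\otimes f_x)\geq0$ for all $t$. By (6),
$$
\|P^Mf_x\|_2^2\leq B\,\Gamma(f_x\otimes f_x)=B\,\bar\Gamma(f_x\otimes f_x)\leq Bc_1^2|\bar\Gamma| .
$$
The spectral theorem and Hölder's inequality give $\|P^jf_x\|_2\leq\|P^Mf_x\|_2^{\epsilon}\,\|f_x\|_2^{1-\epsilon}$. This tends to zero uniformly in $x$. ∎

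### A.5 Proof of Theorem 3(ii)

Write $\mathrm{PP}(\alpha)$ for the law of the Poisson process with finite mean measure $\alpha$. If $\alpha$ is random, this denotes the corresponding mixture. Write $\approx$ when two laws are within $o(1)$ in total variation. A conditional distance that tends to zero in probability is enough for this. We use three facts.

(F1) If each of $N$ IID trials yields one point with probability $p$, and none otherwise, the resulting process is within $p$ of the Poisson process with the same mean measure. This follows from $\|\mathrm{Bin}(N,p)-\mathrm{Poi}(Np)\|_{TV}\leq p$ (Barbour and Hall, 1984).

(F2) For non-random $\alpha$ and $\alpha'$, $\|\mathrm{PP}(\alpha)-\mathrm{PP}(\alpha')\|_{TV}\leq H(\alpha,\alpha')$, because the Hellinger affinity of these laws is $\exp\{-H^2(\alpha,\alpha')/2\}$. In particular, multiplying $\alpha$ by $c$ costs at most $|c-1|\,|\alpha|^{1/2}$.

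(F3) Two point processes with the same mean measure, and with total counts $X$ and $X'$, are within $2\mathbb EX(X-1)+2\mathbb EX'(X'-1)$ of each other. To see this, let $\alpha_2$ be the part of the common mean measure $\alpha$ that comes from configurations of the first process with several points. These have probability at most $|\alpha_2|\leq\mathbb EX(X-1)$. On one-point configurations, the two laws are $\alpha-\alpha_2$ and $\alpha-\alpha_2'$. So the absolute mass of their difference on non-empty configurations is at most $2|\alpha_2|+2|\alpha_2'|$, and this bounds the distance.

**Lemma 4.** *Let $J$ be a non-negative kernel, depending on $N$, with $\sup J1\to0$. For $1\leq t\leq T$,*
$$
\mathrm{PP}(N\mu_tJ)\approx\mathrm{PP}(Ne_{t-1}J'),\qquad\text{where }J'(z,\cdot)=w_t(z)J(z,\cdot).
$$
*If also $N\eta_t\{(J1)^2\}\to0$, then $\mathrm{PP}(N\mu_tJ)\approx\mathrm{PP}(N\eta_tJ)$.*

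*Proof.* The first two mean measures differ by the factor $e_{t-1}(w_t)=1+O_P(N^{-1/2})$, and have mass $o(N)$. So (F2) gives the first claim.

Given $\mathcal F_{t-2}$, the process $\mathrm{PP}(Ne_{t-1}J')$ is a superposition of $N$ IID processes. Each has mean measure $\zeta_{t-1}J'$ and second factorial moment $\zeta_{t-1}\{(J'1)^2\}$. By (F3), replacing all of them by Poisson processes costs at most $4N\zeta_{t-1}\{(J'1)^2\}$. This is $o_P(1)$ by Lemma 1, since $\eta_{t-1}\{(J'1)^2\}\leq B\eta_t\{(J1)^2\}$.

We are left with $\mathrm{PP}(N\zeta_{t-1}J')$. If $t=1$, this is $\mathrm{PP}(N\eta_1J)$. If $t>1$, it is $\mathrm{PP}(N\mu_{t-1}K_{t-1}J')$. The kernel $K_{t-1}J'$ satisfies both hypotheses at time $t-1$, and $\eta_{t-1}K_{t-1}J'=\eta_tJ$. Induction on $t$ concludes. ∎

*Step 1: an accepted move may forget its parent.* Let $P=P_T$. Splitting at the first acceptance gives $P^M=A_M+R^M$. We compare $A_M$ with a truncated version:
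$$
A_M=\sum_{j=0}^{M-1}R^jAP^{M-1-j},\qquad A_M'=\sum_{j=0}^{M-1}R^j1_{E_N}AP^{M-1-j}.
$$
Both have densities with respect to $\pi$, say $a_M\geq a_M'$. By (A1) and (A3),
$$
\|a_M-a_M'\|_1\leq\pi(E_N^c)/(1-\kappa)=o(1/N).
$$
Condition (A1) and Cauchy–Schwarz also give $\|R\|_{L^2(\pi)}\leq\kappa$. Writing $A_M'-\Pi=A_M'(I-\Pi)+(A_M'\Pi-\Pi)$, we get
$$
\|a_M'-1\|_2\leq\sum_{j=0}^{M-1}\kappa^j\,\|1_{E_N}A\|_{HS}\,\|P^{M-1-j}-\Pi\|+\|1-A_M'1\|_2 .
$$
The sum is at most $M\kappa^MN^{o(1)}$, which tends to zero because $\liminf M/\log N>0$. The square of the last term is at most $\pi(1-A_M'1)\leq\kappa^M+o(1)$.

By (1), $\Psi((a_M-1)\pi^2)\to0$. Moreover $\pi R^M\leq\kappa^M\pi$, so $\bar a_M\geq1-\kappa^M>1/2$ for large $N$. Lemma 3 therefore lets us replace $K_T$ by $K_T'$ at cost $o(1)$.

If $T>1$, the same argument applies to the sampler stopped at time $T-1$, and we also replace $K_{T-1}$ by $K_{T-1}'$. This kernel satisfies $K_{T-1}'(z,\cdot)\geq(1-\kappa^M)^2\eta_{T-1}$. Hence
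$$
K_{T-1}'=(1-\epsilon_N)\Pi+\epsilon_NK'',\qquad\epsilon_N=2\kappa^M\to0,\tag{8}
$$
where $K''$ is an $\eta_{T-1}$-invariant Markov kernel. From now on we work with the modified sampler, to which Lemmas 1 and 4 still apply.

*Step 2: reduction to a sparse process.* Write $s=s_M\leq\kappa^M$. Mark each particle resampled at time $T$ with probability $s(z)$, where $z$ is its position. Let $\Xi$ be the multiset of marked positions. The output is obtained from $\Xi$ by a fixed random map $\Phi$: move each point by $R^M(z,\cdot)/s(z)$, complete the sample with independent draws from $\pi'$, and shuffle. On multisets with more than $N$ points, let $\Phi$ return $N$ equal points.

If $\Xi$ has a repeated point, $\Phi(\Xi)$ has a tie. If $\Xi$ came from marking an IID sample from $\pi$, then $\Phi(\Xi)$ would have law $\pi^{\otimes N}$, as $\pi K_T'=\pi$. By (F1), $\Phi$ thus maps $\mathrm{PP}(Ns\pi)$ to within $o(1)$ of $\pi^{\otimes N}$.

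*Step 3: the law of $\Xi$.* Passing to subsequences, we may assume $\Lambda\to\lambda\in[0,\infty]$. Suppose first that $\lambda<\infty$. Put $v=w_Ts$, $\eta=\eta_{T-1}$ and $\zeta=\zeta_{T-1}$. Then
$$
\sup v\to0,\qquad v\eta=s\pi,\qquad N\eta(v^2)=2\Lambda .
$$
By (F1) and the first claim of Lemma 4, $\mathcal L(\Xi)\approx\mathrm{PP}(Ns\mu_T)\approx\mathrm{PP}(Nve_{T-1})$. In the last process, each $\theta_{T-1}^j$ contributes a Poisson number of copies of itself, with mean $v(\theta_{T-1}^j)$.

Given $\mathcal F_{T-2}$, these $N$ contributions are IID, and each is non-empty with probability at most $\sup v$. Apply (F1) on the space of pairs (position, multiplicity). Up to $o(1)$, the contributions of multiplicity one then form $\mathrm{PP}(Nve^{-v}\zeta)$. The number of multiple contributions is conditionally independent of them, and is Poisson with mean $N\zeta(f)$, where $f=1-(1+v)e^{-v}$.

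Now $N\eta(f)\to\lambda$ and $N\eta(f^2)\to0$, so $N\zeta(f)\to\lambda$ in probability by Lemma 1. By (F2), dropping the factor $e^{-v}$ costs at most $\{N\zeta(v^3)\}^{1/2}=o_P(1)$. The single contributions and the number of multiple ones therefore have joint law within $o(1)$ of
$$
\mathrm{PP}(Nv\zeta)\otimes\mathrm{Poi}(\lambda).\tag{9}
$$

It remains to see that $\mathrm{PP}(Nv\zeta)\approx\mathrm{PP}(Ns\pi)$. If $T=1$, the two are equal. If $T>1$, then (8) gives
$$
Nv\zeta=(1-\epsilon_N)Ns\pi+N\mu_{T-1}J,\qquad J(z,dx)=\epsilon_NK''(z,dx)v(x).
$$
Here $\eta J=\epsilon_Ns\pi$ and $N\eta\{(J1)^2\}\leq2\epsilon_N^2\Lambda\to0$. The second claim of Lemma 4 applies to the last term, and superposition gives the result.

*Step 4: conclusion.* By Steps 2 and 3, the law of the output is within $o(1)$ of
$$
e^{-\lambda}\pi^{\otimes N}+(1-e^{-\lambda})\nu_N,
$$
where $\nu_N$ is a probability measure carried by the samples with a tie. That set is $\pi^{\otimes N}$-null, which proves all the claims when $\lambda<\infty$.

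If $\lambda=\infty$, fix $\lambda'<\infty$ and keep each mark with probability $(\lambda'/\Lambda)^{1/2}$. Applying (9) to the remaining marks gives $\liminf\mathbb P(\text{tie})\geq1-e^{-\lambda'}$. As $\lambda'$ is arbitrary, $\Delta\geq\mathbb P(\text{tie})\to1$. ∎

### A.6 Proof of the Proposition

Under $\pi\otimes P^j$, the statistic $n^{-1}\sum_ix_iy_i$ has mean $\rho^j$. Under $\pi^2$ it has mean zero. In both cases its variance is at most $2/n$. If $n\rho^{2j}\to\infty$, there are thus sets $S$ with $\pi^2(S)\to0$ and $\pi\otimes P^j(S)\to1$. By (2), $D_N(P^j)\to\infty$. With $j=2M$, Theorem 1 gives $\Delta\to1$.

Suppose now that $n\varrho^4\to0$, where $\varrho=\rho^M$. Condition on the first $j<N$ output particles and on the indices of their parents. The next particle then has law $N^{-1}\sum_l\nu_l$, where $\nu_l$ is the law of a new offspring of parent $l$ given its $m_l$ earlier ones. Given the indices, the $\nu_l$ are independent with mean $\pi$. Hence
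$$
\mathbb E\,\chi^2\Big(N^{-1}\sum_l\nu_l\,\Big\|\,\pi\Big)=N^{-1}\,\mathbb E\,\chi^2(\nu_1\|\pi).
$$

In each coordinate, the squared multiple correlation between an offspring and $m$ of its siblings is
$$
c_m=\frac{m\varrho^4}{1+(m-1)\varrho^2}\leq\min(m\varrho^4,\varrho^2).
$$
Given $m_1=m$, a Gaussian integral gives $\mathbb E\chi^2(\nu_1\|\pi)=(1-c_m)^{-n}-1$. This is at most $e^{2mn\varrho^4}-1$ once $\varrho^2\leq1/2$. Also $m_1\sim\mathrm{Bin}(j,1/N)$.

The chain rule for the Kullback–Leibler divergence, its convexity, and $KL\leq\chi^2$ now give
$$
KL\big(\mathcal L(\theta_1^1,\ldots,\theta_1^N)\,\|\,\pi^{\otimes N}\big)\leq\exp\big(e^{2n\varrho^4}-1\big)-1\to0 .
$$
Pinsker's inequality yields $\Delta\to0$. ∎
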